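# A probit law for attaining a target prior to extinction under a control budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much a hard budget of control effort adds to the maximal probability $V^\star$ of attaining a target set before a cemetery set. Suppose that the noise is Brownian, that an additional input enters where the noise does, and that its energy may not exceed $r^2$ on any path. Then the optimum is exactly $\Phi(\Phi^{-1}(V^\star)+r)$, whatever the dynamics, the dimension and the two sets. Against an opponent with energy $s^2$, $r$ is replaced by $r-s$.

In discrete time we treat Borel Markov control processes that have an optimal stationary policy and whose value moves by at most $\varepsilon$ per step, with effort measured by a divergence between transition laws. The same formula holds up to an error $\varepsilon^{1-o(1)}$, whose form is sharp. For additive inputs to Gaussian systems, the one-player formula holds to the same accuracy if the indicator of success can be approximated by small linear bets on the noise. For saturated inputs we obtain only an upper bound, which is the best possible in terms of the uncontrolled exit statistics.

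## 1. Introduction

The authority of a stochastic controller is usually limited in one of two ways. It may be capped at each stage, as with a saturating actuator. Or it may be drawn from a stock that has to last for the whole run. This happens in finite-fuel problems [Beneš et al., 1980], in robust Markov decision processes whose uncertainty is coupled across time [Mannor et al., 2012], and in attacks of bounded total energy on learned policies [Kumar et al., 2022]. The second kind looks harder, because the unspent stock becomes one more state variable. We show that for one basic objective it has a closed-form solution.

That objective is to attain a target set before a cemetery set. Chatterjee, Cinquemani and Lygeros [2011] derived its Bellman equation on Borel spaces, gave conditions for a stationary policy to be optimal, and characterized optimality by martingales. They noted that the recursion is hard to implement, and asked about a link with greedy policies. The difficulty has persisted. General methods grid the state space [Summers and Lygeros, 2010], and scalable ones give up optimality [Vinod and Oishi, 2021; Schmid et al., 2026].

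If effort is priced, or limited only in expectation, a logarithmic transformation makes the Bellman equation linear [Fleming, 1978; Todorov, 2009]. The resulting controls need not respect any pathwise budget. For a pathwise energy budget $r^2$, Gaussian noise and a finite horizon, Kumar et al. [2022] proved that an event of probability $p$ cannot be made more likely than $\Phi(\Phi^{-1}(p)+r)$, where $\Phi$ is the standard normal distribution function. They constructed a worst-case environment that attains this bound. Andric [2025] gives the corresponding formula for linear systems whose target is a terminal half-space.

Our main results show that this worst-case bound is in fact the general answer.

- For Brownian noise, with the input added to the noise, it is attained for **every** event, by a unique and explicit greedy input. The associated zero-sum game is solved as well (Theorem 2.5).
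- For a Borel Markov control process with an optimal stationary policy, small jumps of the value, and divergence budgets, it gives the value up to a sharp error. The constant in the error does not depend on the process (Theorem 2.9).
- For discrete-time Gaussian systems with additive inputs, it is nearly attained under an approximation hypothesis. Over a finite horizon, polynomially many simulations suffice to do so (Theorem 2.13).

Under a cap at each stage no such formula holds, and we prove a sharp comparison with a scalar problem instead (Theorem 2.15).

The proofs treat the optimal martingale of Chatterjee et al. [2011] as a gambler's fortune in the sense of Dubins and Savage [1976]. Several ingredients come from elsewhere. Conditional-probability martingales were applied to Gaussian isoperimetry by Capitaine et al. [1997] and Barthe and Maurey [2000]. The equation for their transform by $\Phi^{-1}$ goes back to Borell; see van Handel [2018]. Eldan [2015] compares such a martingale with that of a half-space by a time change, and Theorem 2.5(i) is close in spirit to that argument. The function $\Phi(\Phi^{-1}(p)+r)$ also solves a different goal problem, in which a gambler with a deadline chooses stakes [Kulldorff, 1993]. Linear tilts like (2.11) are used in attacks on coin-flipping protocols [Haitner and Karidi-Heller, 2020].

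The results are stated in §2 and illustrated in §3. The proofs occupy §4, and §5 lists open questions.

## 2. Main Results

### 2.1. Preliminaries

Consider a Markov control model with Borel state space $X$, feasible action sets $A(x)$ and transition kernel $Q$. Let $O\subseteq K\subseteq X$ be Borel, and let $\tau$ and $\tau'$ be the hitting times of the target $O$ and the cemetery $X\setminus K$. The state is frozen at time $\tau\wedge\tau'$. Put

$$S:=\{\tau<\tau'\},\qquad V^\star(x):=\sup_\pi \mathsf P_x^\pi(S). \tag{2.1}$$

The actions in $A(x)$ cost nothing, and we call them *ordinary*. If there is only one, $V^\star$ is a hitting probability of an uncontrolled chain.

**2.2. Assumption.** There is a Borel selector $f_\star$ whose stationary policy is optimal from every initial state.

This is automatic for an uncontrolled chain. Chatterjee et al. [2011] prove it when $A(\cdot)$ is compact-valued, upper hemicontinuous and weakly measurable, $Q$ is strongly Feller, and $\tau\wedge\tau'$ is finite under every Markov policy.

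Under Assumption 2.2, $V^\star$ is Borel and $\int V^\star(y)\,Q(dy|x,a)\le V^\star(x)$ on $K\setminus O$, with equality for $a=f_\star(x)$. Indeed, the integral is the value of playing $a$ once and $f_\star$ afterwards.

Let $\varphi=\Phi'$. For $p\in(0,1)$, $\rho\in\mathbb R$ and $\varepsilon\in(0,\tfrac12]$, define

$$\psi(p,\rho):=\Phi\bigl(\Phi^{-1}(p)+\rho\bigr),\qquad I(p):=\varphi\bigl(\Phi^{-1}(p)\bigr),\qquad \Lambda:=\exp\sqrt{\log(1/\varepsilon)}, \tag{2.3}$$

with $\psi(0,\rho)=0$ and $\psi(1,\rho)=1$. For fixed $C$ we have $\varepsilon\Lambda^C=\varepsilon^{1-o(1)}$ as $\varepsilon\to0$.

### 2.2. The Exact Law for Brownian Noise

Let $Z$ be the coordinate process on $C([0,\infty);\mathbb R^d)$, with Wiener measure $\mathsf P$ and completed filtration $(\mathfrak F_t)$. Let $\mathcal U_r$ be the set of progressively measurable $\mathbb R^d$-valued processes $u$ with $\int_0^\infty|u_t|^2dt\le r^2$ almost surely.

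For such $u$, Girsanov's theorem gives a measure $\mathsf P^u$, equivalent to $\mathsf P$, under which $Z-\int_0^\cdot u\,dt$ is a Brownian motion. Thus $Z$ is noise plus input.

Let $S\in\mathfrak F_\infty$ be any event with $p:=\mathsf P(S)\in(0,1)$. Write $M_t:=\mathsf P(S|\mathfrak F_t)=p+\int_0^t\beta\cdot dZ$, and let $\zeta\le\infty$ be the first time that $M$ is $0$ or $1$. For $t<\zeta$ put

$$\theta_t:=\frac{\beta_t}{I(M_t)},\qquad \gamma_t:=\exp\Bigl(-\frac12\int_0^t|\theta|^2\Bigr),\qquad e_t:=\gamma_t\theta_t, \tag{2.4}$$

and let $e_t:=0$ for $t\ge\zeta$.

**2.5. Theorem.** *For every such event $S$ and all $r,s\ge0$:*

1. *Almost surely $\int_0^\infty|e_t|^2dt=1$, and up to a null set*
$$S=\Bigl\{\int_0^\infty e\cdot dZ>-\Phi^{-1}(p)\Bigr\}.$$
2. *For all $u\in\mathcal U_r$ and $\tilde u\in\mathcal U_s$,*
$$\mathsf P^{u-se}(S)\le\psi(p,r-s)\le\mathsf P^{re+\tilde u}(S).$$
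3. *We have $\max_{u\in\mathcal U_r}\mathsf P^u(S)=\psi(p,r)$, and $re$ is the only maximizer up to $dt\otimes\mathsf P$-null sets.*

We refer to the parts of a theorem as (i), (ii), (iii). Part (i) says that every Brownian event is a half-space whose unit normal is revealed as time passes.

**2.6.** *Controlled systems.* Suppose that each ordinary policy $\pi$ makes the state path a measurable function of $Z$. This covers strong solutions of $dX=b(X,a)\,dt+\Sigma(X,a)\,dZ$. It also covers recursions $x_{t+1}=F(x_t,a_t,Z_{t+1}-Z_t)$ in which the input may act between sampling instants.

Each $\pi$ has a success event $S_\pi$. With $V^\star=\sup_\pi\mathsf P(S_\pi)$, Theorem 2.5 gives

$$\sup_{\pi,\;u\in\mathcal U_r}\ \inf_{\tilde u\in\mathcal U_s}\mathsf P^{u+\tilde u}(S_\pi)=\Phi\bigl(\Phi^{-1}(V^\star)+r-s\bigr). \tag{2.7}$$

Events of probability $0$ or $1$ are covered by equivalence of the measures. No termination hypothesis is needed. An ordinary policy is optimal for given budgets exactly when it is optimal for zero budgets.

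### 2.3. General Markov Control Processes

**2.8.** *Budgeted changes of the transition law.* Fix a convex function $\eta:[0,\infty)\to[0,\infty]$, finite and $C^3$ on $(0,\infty)$, with $\eta(1)=\eta'(1)=0$ and $\eta''(1)=2$. For probability measures $q\ll\mu$ put
$$D(q|\mu):=\int\eta(dq/d\mu)\,d\mu .$$
Examples are the $\chi^2$-divergence and twice the relative entropy. The latter equals $|u|^2$ when a standard Gaussian law is shifted by $u$.

At each stage before $\tau\wedge\tau'$, the controller picks an ordinary action $a_t$ and a law $q_t\ll Q(\cdot|x_t,a_t)$, and pays $D(q_t|Q(\cdot|x_t,a_t))$. An opponent sees these choices, picks $\tilde q_t\ll q_t$, and pays $D(\tilde q_t|q_t)$. Then $x_{t+1}$ is drawn from $\tilde q_t$.

On every history the total payments may not exceed $r^2$ and $s^2$, respectively. The unspent amounts are denoted by $r_t^2$ and $s_t^2$. Strategies are Borel, and may be randomized and history-dependent. The one-player problem is the case $s=0$.

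**2.9. Theorem.** *Suppose that Assumption 2.2 holds and that, for some $\varepsilon\in(0,\frac12]$ and all $x\in K\setminus O$, $a\in A(x)$,*

$$|V^\star(y)-V^\star(x)|\le\varepsilon\quad\text{for }Q(\cdot|x,a)\text{-almost every }y. \tag{2.10}$$

*Let $r,s\in[0,R]$. There is a constant $C$, depending only on $R$ and $\eta$, such that from every initial state $x$:*

1. *The controller has a strategy, with ordinary actions $f_\star$, that makes the probability of $S$ at least $\psi(V^\star(x),r-s)-\varepsilon\Lambda^C$ against every opponent.*
2. *The opponent has a strategy that keeps it at most $\psi(V^\star(x),r-s)+\varepsilon\Lambda^C$ against every controller.*

*The error is sharp apart from the value of $C$. For $s=0$ and each $r>0$, there are uncontrolled chains and initial states, with arbitrarily small $\varepsilon$ in (2.10), for which the optimum exceeds $\psi(V^\star(x),r)+\varepsilon\Lambda^r$.*

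For small $\varepsilon$ the strategy in (i) is explicit. With $p:=2\delta+(1-4\delta)V^\star$ for a suitable $\delta\le\varepsilon\Lambda^C$, it chooses

$$q_t(dy)=\Bigl(1+r_t\,\frac{p(y)-p(x_t)}{I(p(x_t))}\Bigr)\,Q\bigl(dy|x_t,f_\star(x_t)\bigr). \tag{2.11}$$

### 2.4. Additive Inputs to Gaussian Systems

Now let the model be generated by a Borel recursion

$$x_{t+1}=F(x_t,a_t,\xi_t),\qquad \xi_t=w_t+u_t, \tag{2.12}$$

where the $w_t$ are independent standard Gaussian vectors in $\mathbb R^d$. The pair $(a_t,u_t)$ is a Borel function of $\xi_0,\dots,\xi_{t-1}$ and an independent random seed.

The function $V^\star$ refers to $u=0$. Let $V^\star_r$ be the optimal probability of $S$ subject to $\sum_t|u_t|^2\le r^2$ on every path.

**2.13. Theorem.** *Suppose that Assumption 2.2 holds. Fix $x$ and $r\in[0,R]$. Below, $C$ depends only on $R$.*

1. *$V^\star_r(x)\le\psi(V^\star(x),r)$.*
2. *Suppose that, under $f_\star$ and $u=0$, there are vectors $\beta_t=\beta_t(w_0,\dots,w_{t-1})$ with $\sum_t\mathsf E|\beta_t|^2<\infty$ such that, for some $\varepsilon\in(0,\frac12]$,*
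$$|\beta_t|\le\varepsilon,\qquad \Bigl\|\mathbf 1_S-V^\star(x)-\sum_t\beta_t\cdot w_t\Bigr\|_{L^2}\le\varepsilon. \tag{2.14}$$
*Then $V^\star_r(x)\ge\psi(V^\star(x),r)-\varepsilon\Lambda^C$.*
3. *If in addition $\tau\wedge\tau'\le T$ always, this lower bound is achieved by a controller that knows neither $V^\star$ nor $(\beta_t)$. At each stage it uses $\lceil dT/\varepsilon^2\rceil$ simulated runs under $f_\star$ and $u=0$.*

For finite horizons, part (i) is due to Kumar et al. [2022].

Finally, suppose that (2.12) has no ordinary actions, and replace the budget by the cap $|u_t|\le\kappa$. Fix $x\in K\setminus O$. Let $\alpha_t$ and $\alpha'_t$ be the probabilities, for $u=0$, of stopping at time $t$ in the target and in the cemetery.

Let $(z_t)$ be a scalar standard Gaussian random walk from $0$. Choose $l_t\le h_t$ in $[-\infty,\infty]$, successively for $t\ge1$, as follows: the walk first leaves the intervals $[l_t,h_t)$ at time $t$ upwards with probability $\alpha_t$, and downwards with probability $\alpha'_t$. This is possible because $z_t$ has no atoms.

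**2.15. Theorem.** *Under the cap $|u_t|\le\kappa$, the probability of $S$ is at most the probability that the scalar walk, given drift $\kappa$, first leaves these intervals upwards.*

The scalar problem, with time added to its state, is itself of the form (2.12). Hence no smaller bound in terms of $\kappa$ and $(\alpha_t,\alpha_t')$ is valid. Related barrier solutions occur in distribution-constrained stopping [Beiglböck et al., 2018].

## 3. Discussion and Examples

### 3.1. The price of reliability

In the setting of paragraph 2.6, raising the success probability from $p$ to $p'$ requires exactly the energy $(\Phi^{-1}(p')-\Phi^{-1}(p))^2$. Going from $1\%$ to $99\%$ costs about $21.6$, in every dimension and for every arrangement of obstacles.

Suppose that $M_t=V^\star(X_t)$ for a diffusion $X$, with $V^\star$ of class $C^2$ between the target and the cemetery. The optimal input is then the feedback
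$$u_t=r_t\,\Sigma^{\mathsf T}\nabla(\Phi^{-1}\!\circ V^\star)(X_t),$$
where $r_t^2=r^2\gamma_t^2$ is the unspent energy. It is greedy: among inputs of its magnitude, it makes $V^\star$ grow fastest.

For example, take $X=x+Z$ with the sets $O=(-1,1)$ and $K=[-3,3]$ used by Chatterjee et al. [2011]. For $1<|x|<3$ the value is $\psi((3-|x|)/2,r)$.

A pathwise budget is different from a budget in expectation. For $p=\frac12$, conditioning on success gives certainty at expected energy $2\log2$. The same energy as a pathwise budget gives $\Phi(\sqrt{2\log 2})\approx0.88$.

### 3.2. The discrete-time hypotheses

For fair gambler's ruin on $\{0,\dots,N\}$, (2.10) holds with $\varepsilon=1/N$. A gambler who may bias the coins within a total divergence $r^2$ therefore has optimal winning probability $\psi(x/N,r)+O(N^{-1+o(1)})$.

For (2.14), take $x_{t+1}=x_t+\sqrt h\,\xi_t$ in $\mathbb R^d$. Let $O$ and $K$ be bounded smooth domains, with the closure of $O$ in the interior of $K$. Let $V_0$ be harmonic between them with boundary values $1$ and $0$, and extend it to a $C^3$ function with bounded derivatives. Put $\beta_t=\sqrt h\,\nabla V_0(x_t)$ before exit and $\beta_t=0$ afterwards.

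The variables $h(\tau\wedge\tau')$ have uniformly exponential tails. In the Taylor expansion of $V_0(x_t)$, the second-order terms form a martingale, so the terms beyond first order sum to $O(\sqrt h)$ in $L^2$. The final overshoot is $O(\sqrt{h\log(1/h)})$ in $L^2$. Theorem 2.13 thus gives the value within $O(h^{1/2-o(1)})$, with constants depending on the domains.

Some hypothesis like (2.14) is needed. For the one-step event $\{|\xi_0|\le1\}$ no additive input helps, whereas it does for a half-space of the same probability. This example also shows that the bound in Theorem 2.15 need not be an equality.

### 3.3. Inputs that do not match the noise

Suppose that the drift of $Z$ is $B_tu_t$ for a bounded progressive matrix $B_t$, and that $\lambda_-|\theta_t|\le|B_t^{\mathsf T}\theta_t|\le\lambda_+|\theta_t|$. Then the optimum lies between $\psi(p,\lambda_-r)$ and $\psi(p,\lambda_+r)$.

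Indeed, $\int e\cdot Bu\le\lambda_+r$ for every $u\in\mathcal U_r$. The input of magnitude $r|e|$ in the direction of $B^{\mathsf T}e$ makes this integral at least $\lambda_-r$. Now apply (4.2) below.

### 3.4. Relation to Gaussian isoperimetry

Let $E\subseteq\mathbb R^n$ be Borel with Gaussian measure $p\in(0,1)$. The isoperimetric inequality says that a Gaussian vector lies within distance $r$ of $E$ with probability at least $\psi(p,r)$. Theorem 2.5 shows that the required displacement can be chosen online.

Take $d=1$, let $\xi$ be the vector of the first $n$ unit-time increments of $Z$, and put $S=\{\xi\in E\}$. Under $\mathsf P^{re}$, the corresponding increments $w$ of $Z-r\int e\,dt$ are standard Gaussian. Moreover $|\xi-w|\le r$, and $\xi\in E$ with probability $\psi(p,r)$.

Each $w_{k+1}$ is independent of $(w_j,\xi_j)_{j\le k}$. So $\xi_k$ can be drawn from its conditional law before $w_{k+1}$ is seen. Beigi et al. [2025] give efficient online maps into $E$ with mean squared displacement $O(\log(1/p))$. The present randomized map attains the exact isoperimetric profile, though we make no claim about its running time.

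## 4. Proofs

### 4.1. Proof of Theorem 2.5

(i) Let $Y_t=\Phi^{-1}(M_t)$ for $t<\zeta$, and let $y=Y_0$. Since $(\Phi^{-1})'=1/I$ and $(\Phi^{-1})''=\Phi^{-1}/I^2$, Itô's formula gives $dY=\theta\cdot dZ+\frac12Y|\theta|^2dt$. Hence, for $t<\zeta$,

$$\gamma_tY_t=y+\int_0^te\cdot dZ,\qquad \int_0^t|e|^2=1-\gamma_t^2. \tag{4.1}$$

The stochastic integral has quadratic variation at most $1$, so it converges to a finite limit $G$ as $t\uparrow\zeta$. On the other hand $M_t\to\mathbf 1_S$, so $Y_t\to+\infty$ on $S$ and $Y_t\to-\infty$ off $S$.

The first identity in (4.1) therefore forces $\gamma_t\to0$, and the second gives $\int_0^\infty|e|^2=1$. The first also shows that $y+G\ge0$ on $S$ and $y+G\le0$ off $S$.

A continuous martingale from $0$ with total quadratic variation identically $1$ has a standard normal limit. Thus $\mathsf P(y+G=0)=0$, which proves (i).

(ii) Let $u$ have bounded energy, and put $N_t=\int_0^te\cdot(dZ-u\,dt)$. For the same reason, $N_\infty$ is standard normal under $\mathsf P^u$. By (i) and equivalence of the measures,

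$$S=\Bigl\{y+N_\infty+\int_0^\infty e\cdot u\,dt>0\Bigr\}\qquad\mathsf P^u\text{-a.s.} \tag{4.2}$$

By the Cauchy–Schwarz inequality, the integral is at most $r-s$ for the drift $u-se$, and at least $r-s$ for the drift $re+\tilde u$.

(iii) The value follows from (ii) with $s=0$. Let $u\in\mathcal U_r$ be optimal. By (4.2), $S$ is contained in $\{y+N_\infty+r>0\}$. The two events have equal probability, so they coincide almost surely.

Fix a rational $t$ and work on $\{t<\zeta\}$. Put
$$r_t^2=r^2-\int_0^t|u|^2,\qquad J_t=\int_0^te\cdot u+\gamma_tr_t .$$
Given $\mathfrak F_t$, the variable $N_\infty-N_t$ is centered normal with variance $\gamma_t^2$, and $\int_t^\infty e\cdot u\le\gamma_tr_t$. Therefore
$$\Phi\Bigl(\frac{y+N_t+r}{\gamma_t}\Bigr)=\mathsf P^u(S|\mathfrak F_t)\le\Phi\Bigl(\frac{y+N_t+J_t}{\gamma_t}\Bigr),$$
so $J_t\ge r$.

But $J_t$ is the inner product of $(e|_{[0,t]},\gamma_t)$ and $(u|_{[0,t]},r_t)$, whose norms are $1$ and $r$. Hence $u=re$ almost everywhere on $[0,t]$, and so on $[0,\zeta)$. This exhausts the budget, so $u$ vanishes afterwards. ∎

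### 4.2. Proof of Theorem 2.9

We first record some properties of $\psi$, and then prove two lemmas. With $y=\Phi^{-1}(p)$, we have $I'=-y$, $I''=-1/I$, and

$$\begin{gathered}\psi_p=\exp(-\rho y-\rho^2/2),\qquad \psi_{pp}=-\frac{\rho\psi_p}{I},\qquad \psi_{ppp}=\frac{\rho(\rho-y)\psi_p}{I^2},\\ \psi_\rho=I\psi_p,\qquad \psi_{\rho\rho}=-(y+\rho)I\psi_p .\end{gathered} \tag{4.3}$$

Thus $\psi(\cdot,\rho)$ is concave for $\rho\ge0$. Together with $\psi(1-p,-\rho)=1-\psi(p,\rho)$, this yields

$$|\psi(p,\rho)-\psi(p',\rho)|\le\psi(|p-p'|,|\rho|). \tag{4.4}$$

The tail estimate $\Phi(-z)\sim\varphi(z)/z$ gives, uniformly for bounded $\rho$,

$$\psi(p,\rho)\sim p\exp\bigl(\rho\sqrt{2\log(1/p)}-\rho^2/2\bigr)\qquad(p\to0). \tag{4.5}$$

Since $\psi(p,\rho)/p$ is nonincreasing in $p$ for $\rho\ge0$, it follows that

$$\psi(p,\rho)\le p\Lambda^C\qquad\text{for }p\ge\varepsilon,\ 0\le\rho\le2R. \tag{4.6}$$

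Because $\Lambda>2$, constant factors can be absorbed into powers of $\Lambda$. For the same reason it suffices to prove our error bounds for small $\varepsilon$.

The first lemma concerns a fortune that is pushed up in an arbitrary way and pushed down in the manner of (2.11).

**4.7. Lemma.** *Given $R$ and $B$, there is $C_0\ge1$ such that the following holds for all small $\varepsilon$, with $\delta:=\varepsilon\Lambda^{C_0}$.*

*Let $p_t\in[\delta,1-\delta]$ be adapted to a filtration $(\mathfrak F_t)$, with $|p_{t+1}-p_t|\le\varepsilon$. Let $r_t,s_t\in[0,R]$ be adapted and nonincreasing, with $r_{t+1},s_{t+1}$ measurable for $\mathfrak F_t$. At time $t$, let $m$ and $\sigma^2$ be the conditional mean and variance of $p_{t+1}-p_t$, and put*
$$I=I(p_t),\quad v=\sigma/I,\quad c=r_t^2-r_{t+1}^2,\quad \tilde c=s_t^2-s_{t+1}^2,\quad k=v^2+c .$$
*Suppose that, for every $t$,*

$$m\le I\,(v\sqrt c-s_tv^2)+B\varepsilon k,\qquad |\tilde c-s_t^2v^2|\le Bs_t^2\,\varepsilon k/I. \tag{4.8}$$

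*Then $\mathsf E\,\psi(p_n,r_n-s_n)\le\mathsf E\,\psi(p_0,r_0-s_0)+\delta$ for all $n$.*

*Proof.* Constants $C$ depend on $R$ and $B$, but not on $C_0$. Concavity of $I(\cdot)$ gives $I\ge\delta/2$. We can therefore make $\Lambda^C\varepsilon/I$ as small as needed by fixing $C_0$ at the end.

Concavity also shows that $I(\cdot)$ stays between $I/2$ and $2I$ on the segment from $p_t$ to $p_{t+1}$. On $[\delta,1-\delta]$ we have $|y|\le\sqrt{2\log(1/\varepsilon)}$, so $\Lambda^{-C}\le\psi_p\le\Lambda^C$ for $|\rho|\le R+1$.

Drop the index $t$, and mark time $t+1$ by a prime. Write $\Delta=p'-p$ and $\rho=r-s$, and let $\mathsf E_t$ denote conditional expectation. Note that $v\le\varepsilon/I$ and $k\le C$.

Define the slack $\ell:=\bigl(I(v\sqrt c-sv^2)-m\bigr)^+$. By (4.8) and $m^2\le\varepsilon|m|$,

$$\bigl|m+\ell-I(v\sqrt c-sv^2)\bigr|\le B\varepsilon k,\qquad 0\le\mathsf E_t\Delta^2-I^2v^2\le\varepsilon\ell+C\varepsilon Ik. \tag{4.9}$$

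*Step 1: expansion in the fortune.* Put $h:=v\sqrt c-sv^2-\rho'v^2/2$. Taylor's formula, (4.3) and (4.9) give
$$\begin{aligned}\mathsf E_t\psi(p',\rho')&\le\psi(p,\rho')+\psi_p(p,\rho')\Bigl(m-\frac{\rho'\,\mathsf E_t\Delta^2}{2I}\Bigr)+\Lambda^C\,\frac{\varepsilon\,\mathsf E_t\Delta^2}{I^2}\\ &\le\psi(p,\rho')+\psi_\rho(p,\rho')\,h+\Lambda^C\varepsilon k-\Lambda^{-C}\ell .\end{aligned}$$
In the second line, the errors of size $\Lambda^C\varepsilon\ell/I$ have been absorbed by the term $-\psi_p\ell$.

We have $|h|\le C\min(k,\varepsilon/I)\le1$ and $|\psi_{\rho\rho}|\le\Lambda^CI$. Hence
$$\psi(p,\rho')+\psi_\rho(p,\rho')\,h\le\psi(p,\rho'+h)+\Lambda^C\varepsilon k .$$

*Step 2: the budgets.* Write
$$\rho'+h=\bigl[r'(1-v^2/2)+v\sqrt c\,\bigr]-\bigl[s'+sv^2-s'v^2/2\bigr].$$
Since $r'^2+c=r^2$, the Cauchy–Schwarz inequality bounds the first bracket by $r\sqrt{1+v^4/4}\le r+C\varepsilon k/I$.

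The second bracket is at least $s'+sv^2/2$. If $s>0$, let $a=\tilde c/s^2\in[0,1]$. By (4.8), $a\le v^2+B\varepsilon k/I\le C\min(k,\varepsilon/I)$. Therefore
$$s'=s\sqrt{1-a}\ge s\,(1-a/2-a^2/2)\ge s-sv^2/2-C\varepsilon k/I .$$
The final bound is trivial if $s=0$.

It follows that $\rho'+h\le\rho+C\varepsilon k/I$. Since $0\le\psi_\rho\le\Lambda^CI$, Step 1 now gives

$$\mathsf E_t\psi(p',\rho')-\psi(p,\rho)\le\Lambda^C\varepsilon k-\Lambda^{-C}\ell. \tag{4.10}$$

*Step 3: summing the errors.* We have $(\log I)'=-y/I$ and $(\log I)''\le-1/I^2$. With (4.9), this gives
$$\mathsf E_t\log I(p')-\log I(p)\le|y|\Bigl(v\sqrt c+sv^2+\frac{\ell+B\varepsilon k}{I}\Bigr)-\frac{v^2}8 .$$
Use the inequalities
$$|y|v\sqrt c\le\frac{v^2}{32}+8y^2c,\qquad |y|sv^2\le\frac{v^2}{32}+8y^2s^2v^2,\qquad s^2v^2\le\tilde c+\frac{C\varepsilon k}I .$$
For large $C_0$, all the terms containing $\varepsilon k/I$ sum to at most $k/32$. Thus
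$$\mathsf E_t\log I(p')-\log I(p)\le-\frac{v^2}{32}+\Lambda^C\Bigl(c+\tilde c+\frac\ell\delta\Bigr).$$

Let $L=\mathsf E\sum_{t<n}\ell_t$, which is finite. Since $|\log I|\le\Lambda^C$ and $\sum_t(c_t+\tilde c_t)\le2R^2$, summation gives $\mathsf E\sum_{t<n}k_t\le\Lambda^C(1+L/\delta)$.

By (4.10), the expected increase of $\psi$ up to time $n$ is therefore at most
$$\Lambda^C\varepsilon+\bigl(\Lambda^C\varepsilon/\delta-\Lambda^{-C}\bigr)L .$$
This is at most $\delta$ when $C_0$ is large. ∎

**4.11. Lemma.** *Let $D(q|\mu)=c<\infty$, and let $g$ take values $\mu$-a.s. in an interval of length $2\varepsilon$. Denote its means by $\mu g$, $qg$ and its standard deviations by $\sigma_\mu$, $\sigma_q$. Then, with $C$ depending only on $\eta$,*
$$|qg-\mu g|\le\sigma_\mu\sqrt c+C\varepsilon c,\qquad|\sigma_q-\sigma_\mu|\le C\varepsilon\sqrt c .$$

*Proof.* We may assume that $\mu g=0$. The cases $c=0$ and $\sigma_\mu=0$ are trivial.

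For small $|a|$, the concave function $z\mapsto a(z-1)-\eta(z)$ is maximal at $z=1+a/2+O(a^2)$, with maximum $a^2/4+O(|a|^3)$. Take $a=\pm\lambda g$ and $z=dq/d\mu$, and integrate. For a suitable $C_1$ and $0<\lambda<1/(C_1\varepsilon)$, we obtain
$$|qg|\le\frac c\lambda+\frac{\lambda\sigma_\mu^2}{4(1-C_1\lambda\varepsilon)} .$$
The choice $1/\lambda=\sigma_\mu/(2\sqrt c)+C_1\varepsilon$ proves the first inequality.

Apply that inequality to $g^2$, which lies in $[0,4\varepsilon^2]$ and has standard deviation at most $2\varepsilon\sigma_\mu$ under $\mu$. Using also $(qg)^2\le2\varepsilon|qg|$, we get
$$|\sigma_q^2-\sigma_\mu^2|\le C(\varepsilon\sigma_\mu\sqrt c+\varepsilon^2c).$$
If $\sigma_\mu\ge\varepsilon\sqrt c$, divide by $\sigma_q+\sigma_\mu$. Otherwise both standard deviations are at most $C\varepsilon\sqrt c$. ∎

*Proof of Theorem 2.9.* Take $\delta$ from Lemma 4.7, for a constant $B$ found below that depends only on $R$ and $\eta$. Put $p=2\delta+(1-4\delta)V^\star$, $p_t=p(x_t)$ and $\Delta(y)=p(y)-p_t$. Let $\mathfrak F_t$ contain the history up to and including the choices at stage $t$.

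*The descending move.* A player with unspent budget $s_t^2$ *descends* by multiplying the current law $\mu$ of the next state by
$$1-s_t(\Delta-\mu\Delta)/I .$$
This density is within $2R\varepsilon/I$ of $1$, and $\varepsilon/I\le2/\Lambda$ is small. If $\sigma_*^2$ is the variance of $\Delta$ under $\mu$, the move lowers the mean by $s_t\sigma_*^2/I$. By Taylor's formula for $\eta$, it costs
$$\tilde c=\frac{s_t^2\sigma_*^2}{I^2}\bigl(1+O(\varepsilon/I)\bigr)\le s_t^2 ,$$
so it is affordable.

Suppose that $\Delta$ has nonpositive mean under $Q(\cdot|x_t,a_t)$, that one player descends, and that the other pays $c$. The two may move in either order. Let $\sigma$ be the final standard deviation of $\Delta$, and define $v$ and $k$ as in Lemma 4.7.

By Lemma 4.11, the standard deviations under the three successive laws differ by at most $C\varepsilon(\sqrt c+\sigma_*/I)$. Since $\varepsilon/I$ is small, this gives $\sigma_*\le2\sigma+C\varepsilon\sqrt c\le CI\sqrt k$. Consequently they differ by at most $C\varepsilon\sqrt k$, and
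$$|\sigma_*^2-\sigma^2|\le C\varepsilon Ik .$$
By Lemma 4.11 again, the other player raises the mean by at most $\sigma\sqrt c+C\varepsilon k$. These estimates give both parts of (4.8), with $B=B(R,\eta)$. After $\tau\wedge\tau'$ nothing moves, and (4.8) is trivial.

*Part (ii).* Let the opponent descend at every stage. Every ordinary action gives $\Delta$ nonpositive mean, so Lemma 4.7 applies.

If the target has been attained by time $n$, then $p_n=1-2\delta$, and hence $\psi(p_n,r_n-s_n)\ge1-\psi(2\delta,R)$. Letting $n\to\infty$, the probability of $S$ is at most
$$\psi(p_0,r-s)+\delta+\psi(2\delta,R).$$
Since $|p_0-V^\star(x)|\le2\delta$, (4.4) and (4.6) complete this part.

*Part (i).* Let the controller use $f_\star$ and (2.11). This is the descending move for the fortune $1-p$, whose increment has mean zero under $f_\star$. Lemma 4.7, with the two budgets interchanged, gives
$$\mathsf E\,\psi(p_n,R)\ge\mathsf E\,\psi(p_n,r_n-s_n)\ge\psi(p_0,r-s)-\delta .$$
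Suppose that $V^\star(x_n)\to\mathbf 1_S$ almost surely. Then the limit of the left side is at most the probability of $S$ plus $\psi(2\delta,R)$, and we conclude as before.

To prove this convergence, let $\mathsf P^0$ be the law of the history when both strategies are kept but $x_{t+1}$ is drawn from $Q(\cdot|x_t,f_\star(x_t))$. Under $\mathsf P^0$, $V^\star(x_n)$ is the conditional probability of $S$, so it converges to $\mathbf 1_S$.

We use the Kabanov–Liptser–Shiryaev criterion [Shiryaev, 1996, Ch. VII, §6]. Let $\mathsf P'\ll\mathsf P^0$ on each $\mathfrak F_n$, with successive density ratios $a_n$. If $\sum_n\mathsf E^0[(1-\sqrt{a_n})^2|\mathfrak F_{n-1}]<\infty$ holds $\mathsf P'$-a.s., then $\mathsf P'\ll\mathsf P^0$.

For the law $\mathsf P'$ of the game, the summands are squared Hellinger distances between $\tilde q_t$ and $Q(\cdot|x_t,f_\star(x_t))$. The assumptions on $\eta$ imply $(1-\sqrt z)^2\le C\eta(z)$. By the triangle inequality for the Hellinger distance, the series is at most $C(r^2+s^2)$. The convergence therefore holds in the game.

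*Sharpness.* Let $\varepsilon=1/N$ and $L=\log N$. Consider the fair walk on $\{0,N^{-2},2N^{-2},\dots,1\}$ with target $\{1\}$ and cemetery $\{0\}$. Add an initial state $x$ that moves to $\varepsilon$ with probability $1/L$, and to $0$ otherwise. Then (2.10) holds, and $V^\star(x)=\varepsilon/L$.

Doubling the first probability costs $O(1/L)$ and leaves $r'=r-O(1/L)$. By part (i), applied to the walk with jump size $\varepsilon^2$, the optimum is at least $(2/L)(\psi(\varepsilon,r')-o(\varepsilon))$.

By (4.5), this is asymptotic to $2\psi(\varepsilon,r)/L$, whereas $\psi(\varepsilon/L,r)\sim\psi(\varepsilon,r)/L$. The difference is $\varepsilon\Lambda^{\sqrt2\,r-o(1)}$, which exceeds $\varepsilon\Lambda^r$ for large $N$. ∎

### 4.3. Proofs of the results in §2.4

*Proof of Theorem 2.13.* Let $\mathfrak F_t$ be generated by the seed and $\xi_0,\dots,\xi_{t-1}$. Write $\mathsf P$ for their law when $u=0$, and $\mathsf P^u$ for the controlled law.

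(i) Identify $\xi_t$ with $Z_{t+1}-Z_t$, and hold $u_t$ constant on $[t,t+1)$. Apply Theorem 2.5 for each value of the seed, and then Jensen's inequality. This shows that $\mathsf P^u$ is equivalent to $\mathsf P$, and that $\mathsf P^u(E)\le\psi(\mathsf P(E),r)$ for every event $E$.

For any rule selecting the ordinary actions, $V^\star(x_t)$ is a $\mathsf P$-supermartingale. Hence $\mathsf P(S)\le V^\star(x)$, which proves (i). Integrating over level sets and using concavity, we also get

$$\mathsf E^ug\le\psi(\mathsf Eg,R)\qquad\text{whenever }0\le g\le1. \tag{4.12}$$

(ii) We prove slightly more. We allow $\beta_t$ to depend on the seed, and we allow $V^\star(x)$ in (2.14) to be replaced by an $\mathfrak F_0$-measurable $H_0\in[0,1]$. Conditioning (2.14) on $\mathfrak F_0$ gives $\mathsf E|H_0-V^\star(x)|\le\varepsilon$.

Let $\varepsilon_1=\varepsilon\log(1/\varepsilon)$, and let $\chi$ be truncation to $[-\varepsilon_1,\varepsilon_1]$. Take $\delta$ from Lemma 4.7, with $\varepsilon_1$ in place of $\varepsilon$ and $B=R+6$. Then $\varepsilon_1\le\delta\le\varepsilon\Lambda^C$.

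Define $H_{t+1}=H_t+\chi(\beta_t\cdot\xi_t)$ until the first time $\nu$ at which $H_t\notin(0,1)$, and freeze $H$ afterwards. Put
$$p_t=2\delta+(1-4\delta)H_t\in[\delta,1-\delta],\qquad b_t=(1-4\delta)\beta_t\mathbf 1_{\{t<\nu\}} .$$
Use the ordinary actions $f_\star$ and the input $u_t=r_tb_t/I(p_t)$, where $r_t^2$ is the unspent energy. For small $\varepsilon$ we have $|u_t|\le\min(r_t,1)$.

Given $\mathfrak F_t$, on $\{t<\nu\}$, the increment of $p$ is $(1-4\delta)\chi\bigl(|\beta_t|(G+|u_t|)\bigr)$ with $G$ standard normal. For every shift of $G$ in $[0,1]$, the truncation is inactive with probability at least $1-\varepsilon$. The mean and standard deviation of the increment therefore satisfy

$$m\ge(1-\varepsilon)|b_t||u_t|,\qquad(1-\varepsilon)|b_t|\le\sigma\le|b_t|. \tag{4.13}$$

The first bound follows by differentiating in the shift. The second follows by computing the covariance with $G$ through integration by parts. The third holds because $\chi$ is $1$-Lipschitz.

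By (4.13), condition (4.8) holds for the fortune $1-p_t$, with upward budget $0$ and downward budget $r_t$. Moreover, $p_t$ is a bounded $\mathsf P$-martingale, so it converges almost surely under both laws. Lemma 4.7 yields

$$\mathsf E^u\psi(p_\infty,R)\ge\mathsf E\,\psi(p_0,r)-\delta. \tag{4.14}$$

It remains to show that $p_\infty$ is small off $S$. Under $\mathsf P$, the variance bound in (4.13) and the boundedness of $H$ give $\mathsf E\sum_{t<\nu}|\beta_t|^2\le4$. The truncation errors are martingale differences with conditional variances at most $\varepsilon^2|\beta_t|^2$. Their sum thus has $L^2$ norm at most $2\varepsilon$.

Let $M_t=\mathsf P(S|\mathfrak F_t)$. Conditioning (2.14) on $\mathfrak F_\nu$ now gives $\mathsf E|M_\nu-H_\nu|\le3\varepsilon$. Almost surely $H_\nu\le0$, or $1\le H_\nu\le2$, or $\nu=\infty$ and $M_\nu=\mathbf 1_S$. In each case,
$$(1-M_\nu)H_\nu^+\le2|M_\nu-H_\nu| .$$
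Hence $g:=p_\infty\mathbf 1_{S^c}$ satisfies $\mathsf Eg\le2\delta+6\varepsilon\le8\delta$.

By (4.12) and Jensen's inequality,
$$\mathsf E^u\psi(p_\infty,R)\le\mathsf P^u(S)+\mathsf E^u\psi(g,R)\le\mathsf P^u(S)+\psi(8\delta,2R).$$
By (4.4) and Jensen's inequality, $\mathsf E\,\psi(p_0,r)\ge\psi(V^\star(x),r)-\psi(3\delta,R)$. Together with (4.14) and (4.6), these bounds prove (ii).

(iii) Conditioning on $\mathfrak F_T$, we may assume that $\beta_t=0$ for $t\ge T$. Let $\bar\beta_t=\mathsf E[\mathbf 1_Sw_t|\mathfrak F_t]$. The sum $\sum_{t<T}(\bar\beta_t-\beta_t)\cdot w_t$ is the orthogonal projection of the error in (2.14) onto the space of such martingale transforms. Hence $\sum_{t<T}\mathsf E|\bar\beta_t-\beta_t|^2\le\varepsilon^2$.

At stage $t$, simulate $n=\lceil dT/\varepsilon^2\rceil$ independent continuations under $f_\star$ and $u=0$. Average the product of the success indicator and the first simulated noise vector. This estimates $\bar\beta_t$ with mean squared error at most $d/n$.

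Let $\hat\beta_t$ be the projection of this estimate onto the ball of radius $\varepsilon$. That ball contains $\beta_t$, so $\sum_{t<T}\mathsf E|\hat\beta_t-\beta_t|^2\le4\varepsilon^2$. Let $H_0$ be the frequency of success among the runs at stage $0$, so that $\|H_0-V^\star(x)\|_{L^2}\le\varepsilon$.

Regard all the simulated noise as part of the seed. Then $(H_0,\hat\beta)$ satisfies the extended hypothesis of (ii), with $4\varepsilon$ in place of $\varepsilon$. The input constructed there uses only these estimates and the observed $\xi_t$. ∎

*Proof of Theorem 2.15.* Fix the seed, so that $\mathfrak F_0$ is trivial. Let $L_t=\{\tau\wedge\tau'>t\}$ and $S_t=S\cap\{\tau\le t\}$. Bars denote the corresponding objects for the scalar walk, whose laws with drift $0$ and $\kappa$ are $\bar{\mathsf P}$ and $\bar{\mathsf P}^\kappa$.

For $E\in\mathfrak F_t$ with $E\subseteq L_t$, let $\bar E$ be the part of $\bar L_t$ on which $z_t$ is largest and which has $\bar{\mathsf P}$-probability $\mathsf P(E)$. We claim that

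$$\mathsf P^u(S_t\cup E)\le\bar{\mathsf P}^\kappa(\bar S_t\cup\bar E). \tag{4.15}$$

The theorem follows on taking $E=\emptyset$ and letting $t\to\infty$.

The claim is trivial at $t=0$. Assume it at time $t$, and let $E\subseteq L_{t+1}$ belong to $\mathfrak F_{t+1}$. Put
$$E'=E\cup(S_{t+1}\setminus S_t),\qquad g=\mathsf P(E'|\mathfrak F_t).$$
Since $|u_t|\le\kappa$, Theorem 2.5 on one unit interval gives $\mathsf P^u(E'|\mathfrak F_t)\le\psi(g,\kappa)$.

Let $\bar g$ vanish off $\bar L_t$, be a nondecreasing function of $z_t$ on $\bar L_t$, and have under $\bar{\mathsf P}$ the law of $g$ under $\mathsf P$. As $\int_0^1\psi_p(a,\kappa)\,da=1$, the induction hypothesis gives
$$\begin{aligned}\mathsf P^u(S_{t+1}\cup E)&\le\int_0^1\mathsf P^u\bigl(S_t\cup\{g>a\}\bigr)\,\psi_p(a,\kappa)\,da\\&\le\bar{\mathsf P}^\kappa(\bar S_t)+\bar{\mathsf E}^\kappa\psi(\bar g,\kappa)\\&=\bar{\mathsf P}^\kappa(\bar S_t)+\bar{\mathsf P}^\kappa\bigl(z_{t+1}-z_t>-\Phi^{-1}(\bar g)\bigr).\end{aligned}$$

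The last event lies in $\bar L_t$ and has $\bar{\mathsf P}$-probability $\alpha_{t+1}+\mathsf P(E)$. The likelihood ratio of $\bar{\mathsf P}^\kappa$ to $\bar{\mathsf P}$ at time $t+1$ is nondecreasing in $z_{t+1}$. Among subsets of $\bar L_t$ with this $\bar{\mathsf P}$-probability, $\bar{\mathsf P}^\kappa$ is therefore maximized by the one on which $z_{t+1}$ is largest. That subset is $(\bar S_{t+1}\setminus\bar S_t)\cup\bar E$, which proves (4.15) at time $t+1$. ∎

## 5. Conclusions and Future Work

For Brownian noise and a matched input, an energy budget $r^2$ adds exactly $r$ to the probit $\Phi^{-1}(V^\star)$ of the reach-avoid probability. The dynamics and the geometry enter the value only through $V^\star$, the optimal input is greedy, and the optimal ordinary policy is unchanged. In discrete time the law holds approximately under (2.10) for divergence budgets, and under (2.14) for additive Gaussian inputs.

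Two cases remain unresolved. For saturated inputs, Theorem 2.15 gives only an upper bound, and it would be useful to know which systems come close to it. For inputs that do not match the noise, the bounds of §3.3 use only the extreme values of $|B_t^{\mathsf T}\theta_t|/|\theta_t|$. We do not know whether a suitable average of this ratio can replace them.
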